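# A Topological Characterization of Generic Cone Saddle Sets for Matrix Games and Smooth Convex-Concave Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the topology of the set of cone saddle points of a generic function with values in $R^k$, $k\ge2$, ordered componentwise. For an open dense set of matrix games, this set has the homotopy type of a compact stably parallelizable manifold of dimension $2k-2$ with nonempty boundary. Conversely, the homotopy type of every such manifold occurs on a nonempty open set of matrix games of suitable size. For smooth strongly convex-concave functions with interior saddle points, on balls of dimension at least $3k-4$, the same characterization holds up to diffeomorphism after rounding corners. In these two settings the proper cone saddle points are generically dense among the weak ones. Without genericity, both conclusions fail already for two criteria.

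**Key words.** vector optimization, scalarization, two-person game, cone saddle points, generic structure, stably parallelizable manifolds.

## 1. Introduction

The saddle points of a real-valued convex-concave function form a product of two convex sets. For vector-valued functions, saddle points were studied by Shapley [20], Nieuwenhuis [18] and Corley [6]. Tanaka [23] distinguished proper, ordinary and weak cone saddle points. Under convexity assumptions, he identified the proper and the weak ones with the Nash equilibria of pairs of scalarized functions, each player using his own functional. This tells us which points are cone saddle points. It leaves open what the set of all of them looks like.

For one decision maker the answer is classical. In a compact convex problem, the efficient outcomes form a connected set [17], in which the properly efficient ones are dense [1]. In a generic smooth strongly convex problem with enough variables, the Pareto set is a curved simplex [10], [22]. For two decision makers much less seems to be known. Borm, Vermeulen and Voorneveld [4] showed that the equilibrium set of a two-person multicriteria game need not be a finite union of polytopes; see also [11] for the zero-sum case. There are universality theorems for equilibrium prices [15], and for Nash equilibria of scalar games with more than two players [2], [7], [24]. The complicated sets in those theorems come from degenerate games, since a generic finite scalar game has only finitely many equilibria [12]. We know of no earlier classification of the generic cone saddle sets, even for two criteria.

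The aim of this paper is to give such a classification. Call a compact smooth manifold *admissible* if it is stably parallelizable and has nonempty boundary. It may be disconnected, and some of its components may be closed. We prove that the cone saddle sets of generic matrix games with $k$ criteria are, up to homotopy and as the size of the game varies, exactly the admissible manifolds of dimension $2k-2$. For the smooth class of Definition 2.1, in sufficiently many variables, we prove the same up to diffeomorphism after rounding corners. With two criteria, for example, a torus can be a component that survives all small perturbations of the payoffs, whereas a projective plane cannot. With three criteria, every finitely presented group occurs as the fundamental group on an open set of matrix games.

The main work lies in the realization. Its key step shows that a large class of nonzero-sum problems are limits of zero-sum vector problems, after a projective change of the two scalarizing functionals.

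The paper is organized as follows. In Section 2 we write the scalarized problem as a system of equations and prove a stability lemma. In Section 3 we give the necessary conditions on a generic cone saddle set. In Section 4 we show that they are sufficient. In Section 5 we treat non-generic functions.

Throughout the paper, $k\ge2$, the ordering cone is $R^k_+$, and $\Delta_m$ is the probability simplex in $R^m$. We put
$$P:=\Delta_k\times\Delta_k,\qquad d:=\dim P=2k-2 .$$
For $\lambda\in\Delta_k$ we write $\lambda'=(\lambda_2,\dots,\lambda_k)$ and $f_\lambda=\langle\lambda,f\rangle$.

Let $f:X\times Y\to R^k$. A point $(x_0,y_0)$ is a *cone saddle point* if none of the vectors
$$f(x_0,y_0)-f(x,y_0),\qquad f(x_0,y)-f(x_0,y_0)\qquad(x\in X,\ y\in Y)$$
lies in $R^k_+\setminus\{0\}$. It is a *weak* cone saddle point if none lies in $\operatorname{int}R^k_+$. *Proper* cone saddle points are defined in [23, Def. 2.1]; we use them only through (T) below. The three sets are denoted by $S^p\subset S\subset S^w$.

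For $g,h:X\times Y\to R^k$, let $\Gamma(g,h)$ be the set of $(\lambda,\mu,x,y)\in P\times X\times Y$ such that $x$ minimizes $g_\lambda(\cdot,y)$ and $y$ maximizes $h_\mu(x,\cdot)$. Put $\Gamma(f):=\Gamma(f,f)$. We use the following known results.

**(T)** [23, Cor. 3.6] If $X,Y$ are convex and each component of $f$ is convex-concave, then $S^w$ is the projection of $\Gamma(f)$ to $X\times Y$. The set $S^p$ is the projection of the part of $\Gamma(f)$ over $\operatorname{int}P$.

**(V)** [21], [14] A proper continuous surjection between open subsets of compact polyhedra is a homotopy equivalence if its fibres are contractible compact polyhedra.

Compact semialgebraic sets are polyhedra, and can be triangulated compatibly with given semialgebraic subsets [3]. So (V) applies to them.

## 2. Regular families of scalarized games

**DEFINITION 2.1.** (a) A pair $(g,h)$ is a *matrix family* if $X=\Delta_m$, $Y=\Delta_n$, and $g,h$ are bilinear. We denote by $\mathcal M(m,n,k)\cong R^{mnk}$ the space of bilinear functions $f$, the *matrix games*.

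(b) A pair $(g,h)$ is a *smooth family* if the following hold:

- $X\subset R^m$ and $Y\subset R^n$ are closed Euclidean balls, and $g,h$ are $C^\infty$;
- all $D_x^2g_i$ are positive definite and all $D_y^2h_i$ are negative definite;
- $\Gamma(g,h)\subset P\times\operatorname{int}X\times\operatorname{int}Y$.

We denote by $\mathcal C(X,Y,k)$ the set of $f$ for which $(f,f)$ is a smooth family, with the $C^\infty$ topology.

By compactness, the conditions in (b) persist under $C^2$-small perturbations. For matrix games we have $S=S^p$, because every efficient point of a polytope is supported by strictly positive weights [1], [20]. For $f\in\mathcal C(X,Y,k)$ we have $S=S^w$, because the scalarized problems of each player have unique solutions.

**DEFINITION 2.2.** Let $D\subset R^q$ be a compact convex body and $0\le r\le q$. A *system* is a map $F:P\times D\to R^q$ of the form
$$F(w,z)=\Phi(w,z,z_1^+,\dots,z_r^+),$$
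where $\Phi$ is smooth and $t^\pm=\max(\pm t,0)$. A *cell* is a subset of $P\times\operatorname{int}D$ obtained by prescribing the relatively open face of $P$ that contains $w$, and the signs $+,0,-$ of $z_1,\dots,z_r$. The system is *regular* if it has no zero on $P\times\partial D$ and $0$ is a regular value of its restriction to every cell.

For a smooth family, $\Gamma(g,h)$ is the zero set of the system
$$(\nabla_xg_\lambda,\ \nabla_yh_\mu),\tag{1}$$
with $D=X\times Y$ and $r=0$.

For a matrix family, let $A_\lambda,B_\mu$ be the matrices of $g_\lambda,h_\mu$. Take unknowns $z\in R^m$, $z'\in R^n$ and $a,a'\in R$, and put $x=z^+$, $y=z'^+$. Then $\Gamma(g,h)$ is identified with the solution set of
$$A_\lambda y-a\mathbf 1-z^-=0,\qquad B_\mu^Tx-a'\mathbf 1+z'^-=0,\qquad \sum_i x_i=\sum_j y_j=1.\tag{2}$$
The cells are given by the signs of $z$ and $z'$. The solutions are bounded in terms of the payoffs, and we take for $D$ a ball containing all of them in its interior, also for nearby families. Such a parametrization goes back to [13].

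A family is called *regular* if its system is regular. A function $f$ is called regular if $(f,f)$ is.

**LEMMA 2.3.** *Let $F$ be a regular system with zero set $Z$.*

(i) *If $G:P\times D\to R^q$ has sufficiently small supremum norm and Lipschitz constant, then the zero set of $F+G$ is homeomorphic to $Z$. If $F+G$ is also a system with the same cells, then it is regular. If $r=0$ and $G$ is smooth, the two zero sets are diffeomorphic.*

(ii) *The set $Z$ is homeomorphic to a compact stably parallelizable $d$-manifold with corners, whose boundary corresponds to the part of $Z$ over $\partial P$. If $r=0$, then $Z$ itself is such a manifold.*

**PROOF.** Call the facets of $P$ and the hyperplanes $z_i=0$, $i\le r$, *walls*. For $p\in Z$ choose a linear map $V_p$ from $R^q$ to the direction space of the cell of $p$, with $DF(p)V_p=I$. Take a neighborhood $U_p$ whose closure misses $P\times\partial D$ and every wall not containing $p$. The columns of $V_p$ are parallel to every cell meeting $U_p$. The derivative $DF\,V_p$ is Lipschitz on $U_p$, and we may assume that $\|DF\,V_p-I\|<1/2$ there.

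Combine finitely many $V_p$ by a smooth partition of unity into a matrix field $V_0$, and put $V=V_0(DF\,V_0)^{-1}$. Near $Z$ the field $V$ is Lipschitz and satisfies $DF\,V=I$. Moreover, for some $\eta>0$, its columns are parallel to each wall at all points within distance $\eta$ of that wall.

Let $\mathbb B\subset R^q$ be a small closed ball about $0$. For $p\in Z$ and $b\in\mathbb B$, let $\Theta(p,b)$ be the time-one value of the flow of $Vb$ from $p$. The flow preserves cells, and $F(\Theta(p,b))=b$. Reversing the flow shows that
$$\Theta:Z\times\mathbb B\longrightarrow F^{-1}(\mathbb B)$$
is a homeomorphism. By Gronwall's inequality, the maps $\Theta(p,\cdot)$ are uniformly Lipschitz.

Suppose that $G$ is continuous with values in $\mathbb B$, and that each $G(\Theta(p,\cdot))$ is $\frac12$-Lipschitz. All zeros of $F+G$ lie in $F^{-1}(\mathbb B)$. The equation $b=-G(\Theta(p,b))$ has a unique solution, depending continuously on $p$. This gives a cell-preserving homeomorphism of the zero sets. Regularity follows from $D(F+G)V=I+DG\,V$. In the smooth case all these maps are smooth. This proves (i).

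For (ii), let $0<\varepsilon<\eta$. Choose a smooth function $\rho$ with $\rho(t)=t^+$ for $|t|\ge\varepsilon$ and $|\rho(t)-t^+|\le\varepsilon$ everywhere. Replace each $z_i^+$ in $F$ by $\rho(z_i)$, obtaining a smooth map $F_\varepsilon$.

On each disk $\Theta(p,\mathbb B)$, the coordinate $z_i$ is either constant or of modulus at least $\eta$. Hence $\rho(z_i)-z_i^+$ is constant on the disk. For $G=F_\varepsilon-F$ it follows that the supremum norm of $G$, the Lipschitz constants of $G(\Theta(p,\cdot))$, and $DG\,V$ are all $O(\varepsilon)$.

By the preceding argument, for small $\varepsilon$ the zero set of $F_\varepsilon$ is homeomorphic to $Z$, compatibly with the faces of $P$. Also, $0$ is a regular value of $F_\varepsilon$ over each face of $P$. That zero set is therefore a $d$-manifold with corners having trivial normal bundle in $P\times D$, and so it is stably parallelizable. □

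## 3. Necessary conditions for the cone saddle sets

**THEOREM 3.1.** *For all $m,n$, the regular games form an open dense subset of $\mathcal M(m,n,k)$. For a regular game the following hold.*

(i) *The set $S^p=S$ is dense in $S^w$, and the inclusion $S\subset S^w$ is a homotopy equivalence.*

(ii) *Both sets are homotopy equivalent to $\Gamma(f)$, which is homeomorphic to an admissible $d$-manifold. Their homotopy type is unchanged by small perturbations of $f$.*

**PROOF.** Openness follows from Lemma 2.3(i). For density, replace $f$ by
$$f+(\langle c,x\rangle+\langle c',y\rangle)\mathbf 1 .\tag{3}$$
At a solution of (2), the derivatives with respect to $c,c',a,a'$ span the range of the first $m+n$ equations and do not affect the last two. The last two equations are independent on each cell. By the parametric Sard theorem, (3) is regular for almost all $(c,c')$.

Let $f$ be regular. By Lemma 2.3(ii), after rounding corners, $\Gamma(f)$ is homeomorphic to a compact stably parallelizable $d$-manifold. Its boundary is nonempty, since the scalar game $f_1$ has a saddle point. By Lemma 2.3(i), its homeomorphism type is locally constant in $f$.

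By (T), the projection $\pi:\Gamma(f)\to S^w$ is onto. Its fibres are convex polytopes of weights, so it is a homotopy equivalence by (V). It maps the interior of the manifold $\Gamma(f)$ onto $S^p=S$. Hence $S$ is dense in $S^w$.

Triangulate $S^w$ so that $S$ is a union of open simplices. In the barycentric subdivision, let $K$ be the subcomplex spanned by the barycenters lying in $S$, and let $U$ be its open star. Then $K\subset S\subset U$, and both $S$ and $U$ deformation retract linearly onto $K$.

By (V), $\pi^{-1}(U)\to U$ is a homotopy equivalence. The set $\pi^{-1}(U)$ contains the interior of $\Gamma(f)$, so pushing inward along a collar shows that its inclusion in $\Gamma(f)$ is a homotopy equivalence. Therefore $U\subset S^w$ and $S\subset S^w$ are homotopy equivalences. □

**THEOREM 3.2.** *Let $X,Y$ be balls of dimensions $m,n\ge3k-4$. For $f$ in an open dense subset of $\mathcal C(X,Y,k)$, the function $f$ is regular and the projection embeds $\Gamma(f)$ smoothly in $X\times Y$. In that case $S=S^w$ is an admissible $d$-manifold with corners, and $S^p$ is its interior. Its diffeomorphism type is unchanged by small perturbations of $f$.*

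**PROOF.** The perturbation (3) translates (1) by $(c,c')$. Thus regularity is dense by Sard's theorem, and it is open by Lemma 2.3(i).

At a cone saddle point, both $D_xf$ and $D_yf$ have rank at most $k-1$. We show that generically both ranks equal $k-1$; compare [10] for one player. This is an open condition by compactness.

Adding arbitrary linear functions to the components of $f$ translates $(D_xf,D_yf)$ arbitrarily. The pairs of matrices of ranks at most $k-2$ and at most $k-1$, respectively, form a finite union of manifolds of codimension at least
$$2(m-k+2)+(n-k+1)>m+n .$$
For almost every such perturbation, this set is avoided. The same holds with the two players interchanged.

When the ranks are $k-1$, the equations $\lambda^TD_xf=0$ and $\mu^TD_yf=0$ determine $(\lambda,\mu)\in P$. They also show that a tangent vector to $\Gamma(f)$ with $\dot x=\dot y=0$ is zero. So the projection is an embedding. The remaining assertions follow from (T), Lemma 2.3, and the existence of a saddle point of $f_1$. □

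## 4. Existence theorems for prescribed cone saddle sets

We now prove the converses of Theorems 3.1 and 3.2.

**THEOREM 4.1.** *Let $M$ be an admissible manifold of dimension $2k-2$.*

(i) *There are $m,n$ and a nonempty open subset of $\mathcal M(m,n,k)$ on which $S^p$, $S$ and $S^w$ are homotopy equivalent to $M$.*

(ii) *There are balls $X,Y$ of dimensions at least $3k-4$, and a nonempty open subset of $\mathcal C(X,Y,k)$, on which $S=S^w$ is a manifold with corners that is diffeomorphic to $M$ after its corners are rounded.*

The proof uses three lemmas. The first removes the zero-sum restriction. Call a family $(g,h)$ *separated* if, for every $j\ge2$, the function $g_j$ depends only on $x$ and $h_j$ depends only on $y$. No relation between $g_1$ and $h_1$ is required.

**LEMMA 4.2.** *Let $(g,h)$ be a regular separated matrix family (resp. smooth family). For small $\varepsilon>0$, the function $f$ given by*
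$$f_1=\varepsilon g_1+h_2,\qquad f_2=\varepsilon h_1+g_2,\qquad f_j=g_j+h_j\quad(j\ge3)$$
*is a regular element of $\mathcal M(m,n,k)$ (resp. $\mathcal C(X,Y,k)$), and $\Gamma(f)$ is homeomorphic (resp. diffeomorphic) to $\Gamma(g,h)$.*

**PROOF.** Define $\hat\lambda,\hat\mu\in\Delta_k$ by normalizing the vectors
$$(\varepsilon\lambda_1,\lambda_2,\lambda_3,\dots,\lambda_k),\qquad(\varepsilon\mu_2,\mu_1,\mu_3,\dots,\mu_k).$$
This is a diffeomorphism of $P$ that permutes its faces. Up to a positive factor and a term independent of $x$, the function $f_\lambda$ equals
$$g_{\hat\lambda}+\varepsilon\hat\lambda_2h_1 .$$
Up to a positive factor and a term independent of $y$, the function $f_\mu$ equals
$$h_{\hat\mu}+\varepsilon\hat\mu_2g_1 .$$
Hence $\Gamma(f)$ is identified with $\Gamma(g+\varepsilon h_1e_2,\ h+\varepsilon g_1e_2)$. The two systems differ by a diffeomorphism on each cell and by positive factors in the equations; in (2) one also rescales $z^-,z'^-$ and changes $a,a'$. The second family tends to $(g,h)$ as $\varepsilon\to0$, so Lemma 2.3(i) applies.

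In the smooth case, $D_x^2f_1=\varepsilon D_x^2g_1$ is positive definite, and $D_y^2f_1=D_y^2h_2+\varepsilon D_y^2g_1$ is negative definite for small $\varepsilon$. The component $f_2$ is treated symmetrically, and the other components are immediate. The equilibria remain interior by compactness. □

The second lemma writes $M$ as the solution set of a fixed point equation, by means of the Pontryagin construction [16, §7]. Put $H=\{v\in R^d\mid v_1\ge0\}$, and let $\natural$ denote the boundary connected sum.

**LEMMA 4.3.** *Let $M$ be an admissible $d$-manifold. For every large $N$ there is a compactly supported smooth map $\beta:R^d\times R^N\to R^N$ with the following properties.*

(i) *Zero is a regular value of $u-\beta(v,u)$ on $H\times R^N$ and on $\partial H\times R^N$.*

(ii) *The zero set in $H\times R^N$ is $H\natural M$. More precisely, it arises from $H\times\{0\}$ by replacing a half-ball with the complement of a half-ball in $M$.*

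*The support and the values of $\beta$, and the replaced half-ball, can be confined to arbitrarily small neighborhoods of the origin.*

**PROOF.** Let $M'=M\setminus\{p\}$ with $p\in\partial M$. By a chart and an inversion, identify a punctured neighborhood of $p$ with $\{v\in H\mid |v|>1/2\}$.

A partition of unity gives a smooth map $\pi:M'\to H$ that agrees with this identification on $\{|v|\ge1\}$ and sends the rest of $M'$ into $\{|v|<1\}$. We can arrange that $\pi_1$ vanishes exactly on $\partial M'$, with nonzero differential there. Let $\iota$ be an embedding of $M$ in a Euclidean space. Let $\chi\ge0$ be smooth on $M'$ and positive exactly where $|\pi|<1$. For large $l$, the map
$$(\pi,\ \chi,\ \chi\iota,\ 0):M'\longrightarrow H\times R^{l}$$
is a proper embedding, transverse to $\partial H\times R^l$. Its image agrees with $H\times\{0\}$ over $\{|v|\ge1\}$.

Since $M$ is stably parallelizable, the normal bundle is trivial for large $l$. The set $\{v\in H\mid |v|\ge1\}$ is contractible, so the framing can be chosen standard over $\{|v|\ge2\}$.

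Put $S^l=R^l\cup\{\infty\}$. There is then a smooth map $\Psi:H\times S^l\to S^l$ with
$$\Psi^{-1}(0)=M',\qquad \Psi(v,\xi)=\xi\quad\text{for }|v|\ge3,$$
for which $0$ is a regular value, also on the boundary. Indeed, the framing and the second formula define $\Psi$ on a neighborhood of $M'\cup\{|v|\ge3\}$. Off $M'$ its values lie in $S^l\setminus\{0\}\cong R^l$, so a cutoff function in that linear structure extends it without creating zeros.

Now regard $S^l$ as the unit sphere in $R^{N}$, $N=l+1$, and let $\xi_0$ be the point formerly called $0$. Take a smooth function $\theta\ge0$ that vanishes near $1$ and equals $3$ outside $(1/2,2)$. For $v\in H$ put
$$R(v,\zeta)=|\zeta|\,\Psi\big(v+\theta(|\zeta|)e_1,\ \zeta/|\zeta|\big),\qquad R(v,0)=0 .$$
Since $|v+\theta e_1|\ge\max(|v|,\theta)$, we have $R(v,\zeta)=\zeta$ near $\zeta=0$ and outside a compact set. Also, $R(v,\zeta)=\xi_0$ holds exactly when $|\zeta|=1$ and $\Psi(v,\zeta)=\xi_0$. This value is regular, also on the boundary.

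Put $u=\zeta-\xi_0$ and $\beta=\zeta-R$, and extend $\beta$ smoothly across $\partial H$ with compact support. Then $u-\beta=R-\xi_0$, which gives (i) and (ii). Finally, replace $\beta$ by $\kappa\beta(v/\kappa,u/\kappa)$ with $\kappa>0$ small. □

The third lemma lets a player with finitely many strategies evaluate a piecewise linear map. It uses the classical triangulation whose vertices form the lattice $A^*_{r-1}$ [5, Ch. 21].

**LEMMA 4.4.** *A simplex $\Omega$ has a Euclidean metric and triangulations $T_\nu$, $\nu\ge1$, by simplices of one fixed shape and diameter $O(1/\nu)$, with the following properties.*

(i) *The vertices of $T_\nu$ nearest to a point $\omega\in\Omega$ span a simplex of $T_\nu$. This simplex lies in the smallest face of $\Omega$ containing $\omega$.*

(ii) *If a simplex $\sigma$ of $T_\nu$ lies in a face of $\Omega$, then that face contains a point for which all vertices of $\sigma$ are nearest.*

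**PROOF.** Give $R^r/R\mathbf 1$ the norm $|\zeta|^2=\sum_{a<b}(\zeta_a-\zeta_b)^2$, and identify $\Omega$ affinely with
$$\{\zeta_1\ge\dots\ge\zeta_r\ge\zeta_1-1\}.$$
The hyperplanes $\zeta_a-\zeta_b\in\nu^{-1}\mathbb Z$ divide the space into congruent simplices, and they include the walls of $\Omega$. The vertex set is the image $L$ of $\nu^{-1}\mathbb Z^r$. It is invariant under reflection in each of these hyperplanes.

Let $\varphi$ be the piecewise linear interpolation of $t^2$ at $\nu^{-1}\mathbb Z$. The convex function $\psi(\zeta)=\sum_{a<b}\varphi(\zeta_a-\zeta_b)$ equals $|\zeta|^2$ on $L$, and its maximal domains of linearity are the simplices. The points of $L$ nearest to $\omega$ are the vertices of the set on which $\psi-2\langle\omega,\cdot\rangle$ is minimal. Thus they span a simplex, and every simplex arises in this way for some $\omega$.

Suppose that $\gamma\in L$ lies strictly on one side of a wall, and $\omega$ lies on the wall or on the other side. Then $\gamma$ is not nearest to $\omega$. Otherwise its mirror image would also be nearest, and an edge would cross the wall. This proves (i).

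For (ii), consider the points of the whole space for which all vertices of $\sigma$ are nearest. They form a nonempty closed convex set, invariant under reflection in each wall containing $\sigma$. Its unique point closest to a fixed vertex of $\sigma$ therefore lies on all these walls. For any other wall, some vertex of $\sigma$ is strictly on the inner side. By the previous paragraph, so is the chosen point. □

**PROOF OF THEOREM 4.1(ii).** Let $x=(u,s)\in R^N\times R^{k-1}$ and $y=(y',t)\in R^{N+k-1}\times R^{k-1}$, where the coordinates of $s,t$ are numbered $2,\dots,k$. Let $X,Y$ be the balls about the origin of radii $3$ and $5$. For a smooth map $\alpha(y)\in R^N$ with $|\alpha|\le1$, put
$$g_1=\tfrac12|x|^2-\langle u,\alpha(y)\rangle,\qquad g_j=\tfrac12|x|^2-s_j\quad(j\ge2),$$
$$h_1=\langle x,y'\rangle-\tfrac12|y|^2,\qquad h_j=t_j-\tfrac12|y|^2\quad(j\ge2).$$
All best responses are interior, so this is a separated smooth family. Its equations are
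$$s=\lambda',\qquad y=(\mu_1u,\ \mu_1\lambda',\ \mu'),\qquad u=\lambda_1\alpha(y).\tag{4}$$

Choose $w_0$ in the relative interior of the facet $\lambda_2=0$ of $P$. The coordinates $v=(\lambda',\mu')-w_0$ identify $P$ near $w_0$ with $H$ near $0$.

The middle formula of (4) is a diffeomorphism from $\{(\lambda',\mu',u)\mid\mu_1>0\}$ onto $\{y\mid\sum t_j<1\}$. Take $\beta$ from Lemma 4.3 with small support and values. Define $\alpha(y)=\beta(v,u)/\lambda_1$ by means of this diffeomorphism, and extend it by zero.

After $s$ and $y$ are eliminated, (4) becomes $u=\beta(v,u)$ over all of $P$. So the family is regular and $\Gamma(g,h)\cong P\natural M$. Since $P$ is a ball with corners, this becomes $M$ when the corners are rounded.

Lemma 4.2 gives a regular $f\in\mathcal C(X,Y,k)$ with the same manifold $\Gamma(f)$, and this persists near $f$. Take $N$ large enough for Theorem 3.2 to apply. Intersecting a neighborhood of $f$ with the open dense set of that theorem completes the proof. □

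**PROOF OF THEOREM 4.1(i).** By Lemma 4.2 and Theorem 3.1, it suffices to construct a regular separated matrix family with $\Gamma(g,h)\simeq M$.

*Step 1: an auxiliary problem.* Take $N$ as in Lemma 4.3, and put $m=N+k$. Let $\bar x$ be the barycenter of $\Delta_m$. Identify the subspace $\{\sum_i\xi_i=0\}$ of $R^m$ isometrically with $R^N\times R^{k-1}$, and write $x-\bar x=(u,s)$. Put
$$\Omega=\Delta_{m+k-1},\qquad\omega(\mu,x)=(\mu_1x,\mu')\in\Omega .$$

For a continuous map $E:\Omega\to R^m$ and a vector $c\in R^m$, define
$$\ell(\lambda,\omega)=\lambda_1E(\omega)-(0,\lambda')+c .\tag{5}$$
Let $\Sigma(E,c)$ be the set of $(\lambda,\mu,x)$ such that $x$ is supported on the smallest coordinates of $\ell(\lambda,\omega(\mu,x))$. As in (2), it is the solution set of
$$\ell(\lambda,\omega(\mu,z^+))-a\mathbf 1-z^-=0,\qquad\sum_i z_i^+=1,\tag{6}$$
where $E$ is extended beyond $\Omega$. If $E$ is smooth, then (6) is a system.

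Start with the linear map $E_0$ given by $E_0(\omega(\mu,x))=\mu_1(x-\bar x)$. By Sard's theorem we can choose an arbitrarily small $c=(c_u,c_s)\in R^N\times R^{k-1}$ for which (6) is regular. The fibre of $Q:=\Sigma(E_0,c)$ over $(\lambda,\mu)$ is the set of minimizers on $\Delta_m$ of
$$\tfrac12\lambda_1\mu_1|x-\bar x|^2+\langle c-(0,\lambda'),x\rangle .$$
It is nonempty and convex. So $Q$ is contractible by (V).

*Step 2: inserting $M$.* Choose $w_0=(\lambda^0,\mu^0)$ in the relative interior of the facet $\lambda_2=0$, close to $(e_1,e_1)$. The unique point $x^0$ of $Q$ over $w_0$ is close to $\bar x$, and hence interior.

Let $O$ be a small neighborhood of $(\mu^0,x^0)$. For a smooth $R^N$-valued map $\alpha$ with compact support in $O$, put
$$E(\omega(\mu,x))=\mu_1\big(x-\bar x-(\alpha(\mu,x),0)\big).$$
This defines a smooth map on $\Omega$. For $(\mu,x)\in O$, the conditions defining $\Sigma(E,c)$ read
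$$\lambda_1\mu_1s=\lambda'-c_s,\qquad u+\frac{c_u}{\lambda_1\mu_1}=\alpha(\mu,x).\tag{7}$$

Together with $\sum\lambda_j=1$, the first equation determines $\lambda$ smoothly from $(s,\mu)$, because it gives
$$\lambda_1=\frac{1-\sum_j(c_s)_j}{1+\mu_1\sum_js_j}.$$
It also determines $s$ from $(\lambda,\mu)$. Therefore
$$v=(\lambda',\mu')-w_0,\qquad\tilde u=u+\frac{c_u}{\lambda_1\mu_1}$$
are coordinates on $O$ centered at $(\mu^0,x^0)$. In these coordinates the condition $\lambda\in\Delta_k$ becomes $v\in H$.

Take $\alpha=\beta(v,\tilde u)$, with $\beta$ from Lemma 4.3. Then (7) reduces to $\tilde u=\beta(v,\tilde u)$, and outside the support of $\alpha$ the equations are unchanged. Hence (6) is regular, and
$$\Sigma(E,c)\cong Q\natural M\simeq M .$$

*Step 3: a finite game.* Triangulate $\Omega$ as in Lemma 4.4, and let $E^\nu$ be the piecewise linear interpolation of $E$. Since the shape of the simplices is fixed, $E^\nu-E$ tends to zero in supremum norm and in Lipschitz constant. Extend this difference beyond $\Omega$ by the nearest point projection. Lemma 2.3(i) then gives
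$$\Sigma(E^\nu,c')\cong\Sigma(E,c)\tag{8}$$
for large $\nu$ and all $c'\in R^m$ near $c$. Fix such a $\nu$. From now on, $\ell$ denotes (5) with $E^\nu$ and $c'$.

Let the pure strategies of the second player be the vertices $\gamma$ of $T_\nu$. Let $L_\gamma$ be the linear form on $R^{m+k-1}$ that agrees on $\Omega$ with the affine function $|\omega|^2-|\omega-\gamma|^2$, in the metric of Lemma 4.4. Define
$$g_\lambda(x,\gamma)=\langle x,\ell(\lambda,\gamma)\rangle,\qquad h_\mu(x,\gamma)=L_\gamma(\mu_1x,\mu').$$
These formulas are affine in the weights, and they define a separated matrix family.

The best responses $y$ of the second player are the probability vectors supported on the vertices nearest to $\omega(\mu,x)$. By Lemma 4.4(i), such a $y$ is the vector of barycentric coordinates in $T_\nu$ of the point $\bar y=\sum y_\gamma\gamma$. Consequently
$$g_\lambda(x,y)=\langle x,\ell(\lambda,\bar y)\rangle .$$

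Let $I(\lambda,\omega)$ be the set of indices at which $\ell(\lambda,\omega)$ is smallest. For $I\subset\{1,\dots,m\}$, let $\Delta_I\subset\Delta_m$ and $\Omega_I\subset\Omega$ be the faces on which the coordinates $i\in\{1,\dots,m\}\setminus I$ vanish. Consider the compact semialgebraic set
$$\Sigma'=\{(\lambda,\omega)\in\Delta_k\times\Omega\mid\omega\in\Omega_{I(\lambda,\omega)}\}$$
and the two maps
$$\Sigma(E^\nu,c')\longrightarrow\Sigma',\quad(\lambda,\mu,x)\mapsto(\lambda,\omega(\mu,x)),$$
$$\Gamma(g,h)\longrightarrow\Sigma',\quad(\lambda,\mu,x,y)\mapsto(\lambda,\bar y).$$

The first map is onto. Its fibres are points where $\mu_1>0$, and simplices $\Delta_I$ where $\mu_1=0$.

The second map is well defined. Indeed, with $I=I(\lambda,\bar y)$ we have $x\in\Delta_I$, so $\omega(\mu,x)\in\Omega_I$, and then $\bar y\in\Omega_I$ by Lemma 4.4(i).

To find its fibres, fix $(\lambda,\bar y)\in\Sigma'$. Let $C$ be the set of points of $\Omega_I$ for which all vertices of the smallest simplex containing $\bar y$ are nearest. It is a convex polytope, and it is nonempty by Lemma 4.4(ii). The fibre is
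$$\{(\mu,x)\mid x\in\Delta_I,\ \omega(\mu,x)\in C\}.$$
This set maps onto $C$ with points or simplices as fibres, so it is contractible by (V).

Applying (V) to both maps and using (8), we obtain $\Gamma(g,h)\simeq M$ for all $c'$ near $c$.

*Step 4: regularity.* Fix a cell of (2), and consider all equations except the first $m$. We claim that they are independent on the cell at each of their solutions.

For a column with $z'_\gamma<0$, the corresponding equation has its own free variable $z'_\gamma$. The equation $\sum y_\gamma=1$ is the only one of these equations that involves the positive coordinates of $z'$.

The remaining columns are the vertices nearest to $\omega=\omega(\mu,x)$, and their equations are $L_\gamma(\omega)=a'$. By Lemma 4.4(i), these vertices are affinely independent and lie in the smallest face of $\Omega$ containing $\omega$. So these equations are independent in the variables $(\omega,a')$, with $\omega$ restricted to that face. Finally, on the part of the cell where $\sum x_i=1$, the map $(\mu,x)\mapsto\omega$ is a submersion to that face. This proves the claim.

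On the resulting manifold, changing $c'$ translates the first $m$ equations of (2). By Sard's theorem, the family is regular for almost all $c'$. This completes the proof. □

Call a homotopy type *stable for $k$ criteria* if it is the type of $S$ throughout some nonempty open subset of some $\mathcal M(m,n,k)$.

**COROLLARY 4.5.** *The homotopy types that are stable for $k$ criteria are exactly those of the admissible $(2k-2)$-manifolds. In particular:*

(i) *For $k=2$ they are the types of the finite disjoint unions of connected finite graphs and closed orientable surfaces, in which at least one graph occurs.*

(ii) *For $k=3$ they are the types of the compact spin $4$-manifolds with nonempty boundary whose closed components have signature zero.*

(iii) *Every nonempty finite complex of dimension at most $k-1$ has a type that is stable for $k$ criteria.*

**PROOF.** Every nonempty open set of games contains a regular game, so the first assertion follows from Theorems 3.1 and 4.1.

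A compact surface is stably parallelizable exactly when it is orientable. A compact connected $4$-manifold is stably parallelizable exactly when it is spin and, if it is closed, has signature zero. This gives (i) and (ii).

By Stallings' theorem [9], a finite complex of dimension at most $k-1$ is homotopy equivalent to a polyhedron in $R^{2k-2}$. A smooth regular neighborhood of that polyhedron is admissible, which gives (iii). □

**COROLLARY 4.6.** *No algorithm decides, for matrix games with three criteria and rational entries, whether $S$ is simply connected.*

**PROOF.** By Corollary 4.5(iii), each finitely presented group is the fundamental group of a connected set $S$ for some rational game with three criteria. Semialgebraic sets can be triangulated effectively [3]. Isomorphism of finitely presented groups can be confirmed by enumerating Tietze transformations. Hence an exhaustive search finds such a game from a presentation. The supposed algorithm would then decide whether the group is trivial, contrary to the Adian–Rabin theorem [19]. □

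**REMARK 4.7.** For a matrix game, the part of $\Gamma(f)$ over the diagonal $\lambda=\mu$ has nonempty convex fibres, so it is contractible by (V). The topology in Theorem 4.1 thus depends on allowing two different functionals, as in [20] and [23].

## 5. Cone saddle sets of non-generic functions

The restrictions of Section 3 disappear when genericity is dropped. The complex in part (i) below is the one underlying Dowker's theorem [8].

**THEOREM 5.1.** (i) *For every nonempty finite simplicial complex $K$, there is a matrix game with two criteria for which $S$ is a single point and $S^w\simeq K$.*

(ii) *For every nonempty compact set $K\subset R^m$, there is $f\in\mathcal C(X,X,2)$, with $X$ a ball in $R^m$, for which $S^p$ is a single point and $S=S^w$ is homeomorphic to $K$.*

**PROOF.** (i) Let the rows be the vertices $i$ of $K$, and the columns its simplices $j$. Fix $i_0\in j_0$. Using brackets for indicators, put
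$$A_{ij}=[\,i\notin j,\ i\ne i_0\,],\qquad B_{ij}=[\,i\notin j,\ j\ne j_0\,],$$
$$f(i,j)=\big(A_{ij}-2[j\ne j_0],\ \ 2[i\ne i_0]-B_{ij}\big).$$
Then
$$f_1(x,y)-f_1(i_0,y)=x^TAy\ge0,\qquad f_2(x,y)-f_2(i_0,y)\ge1-x_{i_0}.$$
So $i_0$ is the only efficient response of the first player, and $x$ is weakly efficient exactly when $x^TAy=0$. Symmetrically, $j_0$ is the only efficient response of the second player, and $y$ is weakly efficient exactly when $x^TBy=0$.

Hence $S=\{(i_0,j_0)\}$. The set $S^w$ consists of the pairs $(x,y)$ such that $i\in j$ whenever $x_iy_j>0$. It projects onto $K$ with simplices as fibres, and (V) applies.

(ii) We may assume that $0\in K$ and that $K$ lies in the unit ball. Let $X$ be the ball of radius $2$. Choose a smooth function $\delta:R^m\to[0,1]$ with zero set $K$, and put $\alpha(y)=(1-\delta(y))y$. Define
$$f_1=\tfrac12|x|^2-\langle x,\alpha(y)\rangle-\tfrac L2|y|^2,\qquad f_2=\tfrac L2|x|^2+\langle x,y\rangle-\tfrac12|y|^2 .$$
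Let $C=\max_X\|D\alpha\|$. Take $L>\max(1,C)$ so large that both components are strongly convex-concave.

At a point of $\Gamma(f)$ we have
$$x=\frac{\lambda_1\alpha(y)-\lambda_2y}{\lambda_1+L\lambda_2},\qquad(L\mu_1+\mu_2)|y|^2\le(C\mu_1+\mu_2)|x||y| .$$
The inequality follows from $\langle\nabla_yf_\mu,y\rangle\ge0$. If $y=0$, then $x=0$. Otherwise $|y|\le|x|\le|y|$, and equality forces $\lambda_2=\mu_1=0$ and $x=y\in K$.

Conversely, each $(x,x)$ with $x\in K$ is an equilibrium for these weights, and $(0,0)$ is an equilibrium for all weights. The assertion follows from (T). □

## 6. Conclusions

We have characterized the generic sets of cone saddle points for the componentwise order. For matrix games with $k$ criteria, their homotopy types are exactly those of the compact stably parallelizable $(2k-2)$-manifolds with nonempty boundary. For smooth strongly convex-concave functions with interior saddle points and sufficiently many variables, the sets are exactly these manifolds, with corners. In both cases the density of proper solutions carries over generically from vector optimization, while connectedness fails on open sets of games.

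The realization theorem allows the number of strategies to depend on the prescribed manifold. We have not determined which types occur for a fixed size of the game, nor the homeomorphism types of $S$ for matrix games.
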